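# Escape to infinity in entropy-like proximal algorithms based on a second-order homogeneous distance function

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether interior proximal iterates based on a second-order homogeneous distance must stay bounded when a lower semicontinuous quasi-convex function has a minimizer on the non-negative orthant. For the method without quadratic regularization the answer is no. For each of its kernels we construct a $C^\infty$ quasi-convex function on $\mathbb R^6$ with a unique minimizer, and proximal parameters tending to zero, such that the iterates tend to infinity. This disproves a convergence theorem of Pan and Chen. The same iterates arise from a $C^\infty$ convex function with an unbounded solution set. We then find the exact growth exponent that prevents escape, for kernels in the standard class $\Phi_2$. If the recession cone of the limiting level set has dimension at most $r$, where $r\ge2$, and the kernel grows at least like $t^{2-2/r}$, the iterates converge for arbitrary positive parameters. Every kernel with a smaller growth exponent admits escape in $\mathbb R^{2r}$, with a cone of dimension $r$. For all kernels in $\Phi_2$, escape is impossible in dimension at most four, and also when the parameters are bounded away from zero.

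**Keywords** Interior proximal method · Entropy-like distance · Quasi-convex programming · Recession cone

## 1 Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\ge0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and quasi-convex. The classical proximal point algorithm [10] never moves away from a solution, so its iterates are bounded whenever a solution exists. Entropy-like variants give up the Euclidean distance in order to keep the iterates positive. We study the scheme

$$x^0>0,\qquad x^{k+1}\in\operatorname*{argmin}_{x\ge0}\{f(x)+\lambda_kd_\phi(x,x^k)\},\qquad d_\phi(x,y)=\sum_{i=1}^ny_i^2\phi(x_i/y_i), \tag{2}$$

with parameters $\lambda_k>0$. Such distances are associated with the multiplier methods of [3,11]. Auslender, Teboulle and Ben-Tiba [2] studied them for convex $f$, with kernels $\phi(t)=\mu\varphi(t)+\frac\nu2(t-1)^2$. Pan and Chen [9] carried two versions over to quasi-convex $f$. The interior proximal method (IPM) has $\nu=0$ and $\varphi\in\Phi_1$. The regularized method (RIPM) has $\nu\ge\mu\varphi''(1)$ and $\varphi\in\Phi_2$. The classes $\Phi_1\subseteq\Phi_2$ are recalled in Sect. 2.

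RIPM is Fejér monotone, and hence bounded. For IPM, [9, Proposition 4.4] asserts that the iterates converge for arbitrary parameters if the solution set is nonempty and bounded, and that the limit is optimal if $\lambda_k\to0$. Boundedness is deduced there from [9, Lemma 3.4(a)]. The proof of that lemma bounds a sum $\sum a_jt_j$ by $(\max a_j)\sum t_j$, although the $t_j$ may be negative. The point matters, because a quasi-convex function with a unique minimizer can have unbounded level sets.

This leads to our question: *can the iterates escape to infinity although (1) has a solution, and how fast must the kernel grow to stop them?* Let $R$ be the recession cone of the limiting level set

$$U=\{x\ge0: f(x)\le\inf\nolimits_kf(x^k)\}.$$

For kernels $\phi\in\Phi_2$ and solvable problems we prove the following.

1. IPM can escape in $\mathbb R^6$ for every $\phi\in\Phi_1$, with a smooth quasi-convex objective that has a unique minimizer. It can also escape with a smooth convex objective (Proposition 5.2).
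2. The critical exponent is $2-2/r$. If $r\ge2$, $\dim R\le r$ and $\phi(t)\ge ct^{2-2/r}$ for large $t$, the iterates converge (Proposition 4.3). If $\phi(t)=O(t^\gamma)$ with $\gamma<2-2/r$, they can escape with $\dim R=r$ and $n=2r$ (Proposition 5.2).
3. The iterates converge if $n\le4$ or $\inf\lambda_k>0$ (Proposition 4.3). Among parameter sequences with $\inf\lambda_{k+1}/\lambda_k>0$, the condition $\inf\lambda_k>0$ is also necessary for IPM to converge on all problems (Proposition 5.3).

We know of no earlier example of escape for (2). Bolte and Pauwels [4] constructed bounded nonconvergent sequences for a Bregman method with a specially designed kernel. Our examples are unbounded and use the standard kernels. The recent convergence framework [5] concerns Bregman distances, which $d_\phi$ is not in general.

The positive results use an auxiliary length estimate. The idea of paying for length by the decrease of an integrated support function is due to Manselli and Pucci [8], and was developed for self-contracted curves in [6,7]. A separate treatment of thin directions also appears in nested convex body chasing [1]. Our sequences need not be self-contracted, so we prove the estimate that we use.

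Section 2 contains the definitions and this estimate, and Sect. 3 examines a single proximal step. Section 4 gives the conditions for boundedness. The escaping sequences are constructed in Sect. 5.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb R^n_{++}$ for the positive orthant, and $\nabla_1d_\phi$ for the gradient in the first argument.

## 2 Basic concepts

The recession cone of a nonempty closed convex set $V$ consists of the vectors $e$ with $V+se\subseteq V$ for all $s\ge0$. Its dimension is that of its linear span.

**Definition 2.1** [2,9] The class $\Phi$ consists of the closed proper strictly convex functions $\phi$ with $(0,\infty)\subseteq\operatorname{dom}\phi\subseteq[0,\infty)$ that are $C^2$ on $(0,\infty)$ and satisfy $\phi(1)=\phi'(1)=0$, $\phi''(1)>0$ and $\phi'(0^+)=-\infty$. A function $\phi\in\Phi$ belongs to $\Phi_2$ if

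$$1-1/t\le\phi'(t)/\phi''(1)\le t-1\qquad\text{for all }t>0. \tag{3}$$

It belongs to $\Phi_1$ if, in addition, $\phi'(t)/\phi''(1)\le\ln t$ for all $t>0$.

The kernels of both IPM and RIPM lie in $\Phi_2$. From now on $\phi\in\Phi_2$, and we normalize $\phi''(1)=1$ by rescaling the parameters. We use the growth condition

$$\liminf_{t\to\infty}\phi(t)/t^\gamma>0. \tag{$G_\gamma$}$$

By (3), $(G_1)$ always holds. Kernels in $\Phi_1$ satisfy $\phi(t)\le t\ln t$ for $t\ge1$.

We first state the length estimate in a form suited to induction.

**Lemma 2.2** *For each integer $d\ge0$ and each $\epsilon>0$ there is $C_d(\epsilon)\ge1$ with the following property. Let $W$ be a compact convex subset of the unit ball of $\mathbb R^d$. Let $\ell_0,\dots,\ell_N$ be affine functions, and let $q:W\to\mathbb R$ be concave with $q\le\ell_N$. Suppose that $w_k\in W$ and $\delta_k\ge0$ satisfy*

$$\ell_k(w_k)+\delta_k\le\min\{q(w_k),\ell_{k+1}(w_k),\dots,\ell_N(w_k)\},\qquad0\le k<N. \tag{4}$$

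*Then $\sum_k\delta_k\le\epsilon L+C_d(\epsilon)H$, where*

$$L=\sum_{k<N}\|\nabla\ell_{k+1}-\nabla\ell_k\|,\qquad H=\max_{k<N}\sup_W(q-\ell_k).$$

*Proof* For $d=0$, telescoping gives $\sum\delta_k\le q-\ell_0\le H$. Let $d\ge1$, and put $C'=C_{d-1}(\epsilon)$ and $\eta=\epsilon/(2C')$. Call a set *thin* if it lies within distance $\eta$ of a hyperplane.

*Case (1): $W$ is thin.* After a rotation, its points are $w=(w',t)$ with $|t-c|\le\eta$. Subtracting $\ell_N$ from all the functions, we may assume $\ell_N=0$. Put $s_k=\sum_{j<k}\|\nabla\ell_{j+1}-\nabla\ell_j\|$. On the projection of $W$ to $\mathbb R^{d-1}$ define

$$\tilde\ell_k(w')=\ell_k(w',c)+\eta s_k,\qquad\tilde q(w')=\sup\{q(w',t):(w',t)\in W\}+\eta L .$$

Then $\tilde q$ is concave and $\tilde q\le\tilde\ell_N$. Since $\|\nabla\ell_m-\nabla\ell_k\|\le s_m-s_k$ for $k<m\le N$, the new functions satisfy (4) at the points $w_k'$ with the same $\delta_k$. Also $\tilde L\le L$ and $\tilde H\le H+2\eta L$. The induction hypothesis gives

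$$\sum\delta_k\le2\epsilon L+C'H. \tag{5}$$

*Case (2): $W$ is arbitrary.* The functions $q_k=\min\{q,\ell_k,\dots,\ell_N\}$ are concave and nondecreasing in $k$, and $0\le q_N-q_0\le H$. Split $\{0,\dots,N-1\}$ into consecutive blocks $I=\{p,\dots,p'-1\}$, closing a block as soon as $W_I=\operatorname{conv}\{w_k:k\in I\}$ is not thin. Only the last block can be thin. Let $L_I$ be the part of $L$ with $k\in I$, and let $H_I=\sup_{W_I}(q_{p'}-q_p)\le H$.

The last index of a block has $\delta_{p'-1}\le H_I$. Apply (5) to the other indices, on the convex hull of their points $w_k$ and with terminal function $q_{p'-1}$. This gives

$$\sum_{k\in I}\delta_k\le2\epsilon L_I+(C'+1)H_I. \tag{6}$$

Put $\epsilon'=\epsilon/(C'+1)$, and consider a block that is not thin and has $H_I>\epsilon'L_I$. Choose $k\in I$ and $w^*\in W_I$ such that the concave function $\psi=q_{p'}-\ell_k$ has $\psi(w^*)\ge H_I/2$. For $j\in I$, (4) gives $(\ell_k-\ell_j)(w_k)\le(q_{p'}-\ell_j)(w_k)\le H_I$. Hence

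$$\psi(w_j)\ge(\ell_j-\ell_k)(w_j)\ge-H_I-2L_I\ge-(1+2/\epsilon')H_I .$$

By concavity this lower bound holds throughout $W_I$. It follows that $\psi\ge H_I/4$ on $w^*+t(W_I-w^*)$, where $t=1/(6+8/\epsilon')$.

As $W_I$ is not thin, it contains a simplex whose $d$ successive heights exceed $\eta$. Its volume is therefore at least $\eta^d/d!$. Since $q_{p'}-q_p\ge\max\{\psi,0\}$, we obtain $H_I\le C''\int_W(q_{p'}-q_p)$, where $C''$ depends only on $d$ and $\epsilon$. These integrals telescope. Including the remaining blocks, we get

$$\sum_IH_I\le\epsilon'L+(2^dC''+1)H .$$

Together with (6), this proves the assertion with $3\epsilon$ in place of $\epsilon$, which suffices. □

**Lemma 2.3** *Let $V\subseteq\mathbb R^n$ be nonempty, closed and convex. Suppose that points $x^0,\dots,x^N$ and vectors $h^0,\dots,h^{N-1}$ satisfy $\langle h^k,v-x^k\rangle\ge\frac14\|h^k\|^2$ for all $v\in V\cup\{x^{k+1},\dots,x^N\}$. Then, for every $\epsilon>0$,*

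$$\sum_{k<N}\|h^k\|\le\epsilon\sum_{k<N}\|x^{k+1}-x^k\|+C(n,\epsilon)\max_{k<N}\operatorname{dist}(x^k,V).$$

*Proof* Apply Lemma 2.2 on the unit ball with $\ell_k=\langle\cdot,x^k\rangle$, $\delta_k=\|h^k\|/4$ and $w_k=h^k/\|h^k\|$, taking $w_k=0$ if $h^k=0$. For $q$ take the minimum of $\langle\cdot,v\rangle$, where $v$ ranges over $x^N$ and the projections of $x^0,\dots,x^{N-1}$ onto $V$. □

## 3 Properties of a proximal step

In Sects. 3 and 4 we assume:

(A) $\operatorname{dom}f\cap\mathbb R^n_{++}\ne\emptyset$, and problem (1) has a solution.

The solution set need not be bounded. A *proximal sequence* is a sequence in $\mathbb R^n_{++}$ that satisfies (2). Comparison with $x=x^k$ in (2) gives

$$f(x^{k+1})+\lambda_kd_\phi(x^{k+1},x^k)\le f(x^k). \tag{7}$$

Thus the closed convex sets $U_k=\{v\ge0:f(v)\le f(x^k)\}$ decrease to $U\ne\emptyset$, and $R\subseteq\mathbb R^n_+$. Write

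$$\Delta^k=x^{k+1}-x^k,\qquad g^k=\nabla_1d_\phi(x^{k+1},x^k),\qquad\text{so that}\quad g_i^k=x_i^k\phi'(x_i^{k+1}/x_i^k).$$

The point $x^{k+1}$ minimizes $d_\phi(\cdot,x^k)$ on $U_{k+1}$. Therefore

$$\langle g^k,v-x^{k+1}\rangle\ge0\qquad\text{for all }v\in U_{k+1}. \tag{8}$$

The negative components of $g^k$ can be much larger than the step, so we truncate them. Put $h_i^k=g_i^k$ if $\Delta_i^k\ge0$, and $h_i^k=\max\{g_i^k,2\Delta_i^k\}$ otherwise. Part (b) below is a variant of the computation in [2, Lemma 3.4].

**Lemma 3.1** *Every proximal sequence has the following properties.*

(a) *$h_i^k$ has the sign of $\Delta_i^k$, and $\frac12\min\{x_i^k,|\Delta_i^k|\}\le|h_i^k|\le2|\Delta_i^k|$.*

(b) *$\langle h^k,v-x^k\rangle\ge\frac12\langle h^k,\Delta^k\rangle\ge\frac14\|h^k\|^2$ for all $v\in U_{k+1}$.*

(c) *$\|h^k\|\le4\operatorname{dist}(x^k,U)$. If $\Delta_i^k\ge0$, then $(x_i^k)^2\phi(x_i^{k+1}/x_i^k)\le8\operatorname{dist}(x^k,U)^2$.*

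(d) *For each $e\in R$, the sequence $\langle e,x^k\rangle$ is nondecreasing.*

*Proof* Fix $k$ and $i$, write $a=x_i^k$ and $b=x_i^{k+1}$, and drop the indices. By (3),

$$a\Delta/b\le g\le\Delta. \tag{9}$$

This gives (a).

For (b), we claim that $g(v-b)\le h(v-a)-\frac12h\Delta$ for all $v\ge0$. This is clear if $h=g$. Otherwise $g<h=2\Delta<0$, and (9) and $a\ge|\Delta|$ give

$$g(v-b)\le hv-a\Delta=h(v-a)+a\Delta\le h(v-a)-\tfrac12h\Delta .$$

Summing over $i$ and using (8) and (a) proves (b).

Let $v$ in (b) be the projection of $x^k$ onto $U$. We get $\|h^k\|\le4\operatorname{dist}(x^k,U)$ and $\langle h^k,\Delta^k\rangle\le8\operatorname{dist}(x^k,U)^2$. All terms of this inner product are non-negative. If $\Delta\ge0$, convexity gives $a^2\phi(b/a)\le g\Delta=h\Delta$. This proves (c).

Finally, (8) gives $\langle g^k,e\rangle\ge0$ for $e\in R$. Since $e\ge0$ and $g^k\le\Delta^k$, (d) follows. □

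## 4 Boundedness of the interior proximal-like methods

For a proximal sequence define

$$S_m=\max_{k\le m}\|x^k\|_\infty,\qquad T_m=\max_{k\le m}\operatorname{dist}(x^k,U),\qquad\omega_m=\sum_{k<m}\|h^k\| .$$

We first show that, up to time $m$, each coordinate makes at most one move much larger than $T_m$.

**Lemma 4.1** (a) *If $k\le m$ and $x_i^k>4\omega_m$, then $\sum_{j=k}^{m-1}|\Delta_i^j|\le2\omega_m$.*

(b) *$\omega_m\le CT_m$, where $C$ depends only on $n$.*

(c) *If $\sup_mT_m<\infty$, and in particular if $\{x^k\}$ is bounded, then $\sum_k\|\Delta^k\|<\infty$.*

*Proof* (a) If $j<m$ and $x_i^j>2\omega_m$, Lemma 3.1(a) forces $|\Delta_i^j|\le2|h_i^j|$. By induction from $j=k$, the coordinate stays above $2\omega_m$, and the bound follows.

(b) Call a step $k<m$ exceptional if it takes some coordinate above $4\omega_m$ for the first time. There are at most $n$ such steps. By Lemma 3.1(a), the total decrease of each coordinate up to time $m$ is at most $2\omega_m$. Its variation before it first exceeds $4\omega_m$ is therefore at most $8\omega_m$. By (a), its variation afterwards is at most $2\omega_m$.

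So the other steps have total length at most $10n\omega_m$, and they form at most $n+1$ runs. By Lemma 3.1(b), Lemma 2.3 applies to each run with $V=U$ and $\epsilon=1/(20n)$. Using Lemma 3.1(c) for the exceptional steps, we obtain

$$\omega_m\le\tfrac12\omega_m+(n+1)C(n,\epsilon)T_m+4nT_m .$$

(c) By (b), $\omega=\sup_m\omega_m$ is finite. By (a), each coordinate is bounded. Its total decrease is at most $2\omega$, so its total variation is finite. □

Consequently, an unbounded sequence has to grow by isolated large steps.

**Lemma 4.2** *Suppose that $\{x^k\}$ is unbounded. Then there are a finite set $\mathcal F\subset R$ of vectors with $\|e\|_\infty=1$, indices $k_1<k_2<\cdots$ and vectors $e^j\in\mathcal F$ such that*

$$a^j=x^{k_j},\qquad b^j=x^{k_j+1},\qquad D_j=\|b^j\|_\infty,\qquad\alpha_j=\langle e^j,a^j\rangle$$

*have the following properties.*

(a) *$D_j\ge4D_{j-1}$ and $b^j\ge\frac12D_je^j$. Moreover, $b_i^j\ge2a_i^j$ whenever $e_i^j>0$.*

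(b) *If $1\le\gamma\le2$ and $(G_\gamma)$ holds, then $\alpha_j^{2-\gamma}D_j^\gamma$ is both $O(d_\phi(b^j,a^j))$ and $o(D_{j-1}^2)$.*

*Proof* Let $E$ be the compact set of limits of $x^k/\|x^k\|_\infty$ along subsequences with $\|x^k\|\to\infty$. Let $e\in E$, $u\in U$ and $s>0$. The point $u+se$ is a limit of convex combinations $u+s(x^k-u)/\|x^k\|_\infty$, so it belongs to every $U_m$. Hence $E\subseteq R$. It follows that $T_m=o(S_m)$, and Lemma 4.1(b) gives $\omega_m=o(S_m)$.

Cover $E$ by finitely many open sets $\{w:w_i>e_i/2\text{ whenever }e_i>0\}$, with $e$ in a finite set $\mathcal F\subseteq E$. Every iterate of sufficiently large norm then satisfies $x^k\ge\frac12\|x^k\|_\infty e$ for some $e\in\mathcal F$. Let $\theta\le1$ be the smallest positive entry of the vectors in $\mathcal F$, and put $K=4/\theta$. Call step $k$ a *leap* if $S_{k+1}\ge KS_k$.

Let $m$ be large. By Lemma 4.1(a), the numbers $x_i^k$ with $k\le m$ that exceed $4\omega_m$ lie in $n$ intervals of length $2\omega_m$. The $n+1$ intervals

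$$(K^{-2s}S_m,\;K^{1-2s}S_m),\qquad s=1,\dots,n+1,$$

lie above $\max\{S_0,4\omega_m\}$ and are more than $2\omega_m$ apart. One of them therefore contains none of $S_0,\dots,S_m$. Thus

$$\text{there is a leap }k<m\text{ with }S_{k+1}\ge K^{-2n-1}S_m. \tag{10}$$

In particular, there are infinitely many leaps. Discard finitely many, number the rest $k_1<k_2<\cdots$, and choose $e^j\in\mathcal F$ with $b^j\ge\frac12D_je^j$. Since $D_j=S_{k_j+1}\ge KS_{k_j}$, we obtain (a). Taking $m=k_j$ in (10) gives $S_{k_j}=O(D_{j-1})$, and hence $T_{k_j}=o(D_{j-1})$.

For (b), choose $i$ with $e_i^j>0$ and $a_i^j\ge\alpha_j/n$. Under $(G_\gamma)$ we have $\phi(t)\ge ct^\gamma$ for all $t\ge2$. Therefore

$$(a_i^j)^2\phi(b_i^j/a_i^j)\ge c\,(\alpha_j/n)^{2-\gamma}(\theta D_j/2)^\gamma .$$

The left side is at most $d_\phi(b^j,a^j)$. By Lemma 3.1(c), it is also at most $8T_{k_j}^2$. □

**Proposition 4.3** *Let $\phi\in\Phi_2$, let* (A) *hold, and let $\{x^k\}$ be a proximal sequence. Suppose that one of the following conditions is satisfied:*

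(a) *$\dim R\le r$ and $(G_{2-2/r})$ holds, for some integer $r\ge2$;*

(b) *$\inf_k\lambda_k>0$;*

(c) *$n\le4$.*

*Then $\{x^k\}$ is bounded. Consequently it has finite length and converges.*

*Proof* By Lemma 4.1(c), it suffices to prove boundedness. Suppose that the sequence is unbounded, and use the notation of Lemma 4.2 and its proof. Note that

$$\langle e,b^j\rangle\ge\tfrac12\theta^2D_j\qquad\text{whenever }e\in\mathcal F\text{ and }\langle e,e^j\rangle\ne0. \tag{11}$$

(a) Lemma 4.2(b) with $\gamma=2-2/r$, raised to the power $r/2$, gives

$$\alpha_jD_j^{r-1}=o(D_{j-1}^r). \tag{12}$$

Define

$$\Pi(x)=\min_{\mathcal B}\prod_{e\in\mathcal B}\langle e,x\rangle,$$

where $\mathcal B$ ranges over the subsets of $\mathcal F$ that are bases of $\operatorname{span}\mathcal F$. By Lemma 3.1(d), $\Pi(x^k)$ is positive and nondecreasing. Each basis has at most $r$ elements, so $P_j=\Pi(b^j)/D_j^r$ is bounded.

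Let $\mathcal B$ attain the minimum at $b^j$, and expand $e^j$ in this basis. Since $\langle e^j,e^j\rangle>0$, some $e'\in\mathcal B$ has a nonzero coefficient and satisfies $\langle e',e^j\rangle\ne0$. Replacing $e'$ by $e^j$ gives another basis. Hence, by (11),

$$\Pi(b^{j-1})\le\Pi(a^j)\le\alpha_j\prod_{e\in\mathcal B\setminus\{e'\}}\langle e,b^j\rangle\le\frac{2\alpha_j}{\theta^2D_j}\,\Pi(b^j).$$

Now (12) gives $P_{j-1}/P_j\to0$. So $P_j\to\infty$, a contradiction.

(b) By (7), $d_\phi(b^j,a^j)\to0$. Lemma 4.2(b) with $\gamma=1$ then gives $\alpha_jD_j\to0$. This is impossible, because $\alpha_j\ge\langle e^j,x^0\rangle\ge\min_ix_i^0>0$.

(c) Lemma 4.2(b) with $\gamma=1$ gives $\alpha_jD_j=o(D_{j-1}^2)$. If $l<j$ and $\langle e^j,e^l\rangle\ne0$, then $\alpha_j\ge\frac12\theta^2D_l$ by (11) and Lemma 3.1(d). Thus $e^j\perp e^{j-1}$ for all large $j$. Likewise, if $j$ is large and $e^j$ is not orthogonal to $e^{j-2}$, then

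$$D_j/D_{j-1}\le\tfrac12D_{j-1}/D_{j-2}.$$

This cannot hold for all large $j$, since the ratios are at least $4$. So $\mathcal F$ contains three vectors with pairwise disjoint supports, each of which equals $e^j$ for infinitely many $j$.

As $n\le4$, two of them are coordinate vectors. We may assume that $x_1^k$ and $x_2^k$ are nondecreasing and tend to infinity. Fix $u\in U$. By (8), no step can satisfy

$$\Delta^k\ge0,\qquad\Delta^k\ne0,\qquad x^{k+1}>u. \tag{13}$$

If the support of the third vector contains all remaining coordinates, then a late leap associated with that vector satisfies (13), a contradiction. Otherwise $n=4$ and the third vector is also a coordinate vector, say the third. Then $x_3^k$ is nondecreasing and tends to infinity. Since (13) is excluded, $x_4^{k+1}\le\max\{x_4^k,u_4\}$ for large $k$, so $x_4^k$ is bounded. Also $\operatorname{dist}(x^k,U)\le|x_4^k-u_4|$ for large $k$, because $R$ contains the first three coordinate vectors. Lemma 4.1(c) now contradicts unboundedness. □

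Condition (a) holds for every kernel when $\dim R\le2$. It holds in every dimension for $\phi=\mu\varphi+\frac\nu2(t-1)^2$ with $\varphi\in\Phi_2$ and any $\mu,\nu>0$.

## 5 Escaping sequences

Throughout this section $r\ge3$ is an integer, $n=2r$, and

$$\phi\in\Phi_2,\qquad\phi(t)=O(t^\gamma)\ \text{ as }t\to\infty,\qquad1\le\gamma<2-2/r. \tag{14}$$

Every $\phi\in\Phi_1$ satisfies (14) with $r=3$. By convexity, $t\phi'(t)\le\phi(2t)\le Mt^\gamma$ for $t\ge1$ and some constant $M$. Hence

$$ab\,\phi'(b/a)\le Ma^{2-\gamma}b^\gamma\qquad\text{for }0<a\le b. \tag{15}$$

So a large move is cheap for a coordinate that starts far below the others. We arrange the coordinates in $r$ pairs that jump in turn. Each jump is paid for by halving one coordinate of the pair that jumped just before.

The function $\beta\mapsto(2-\gamma)\beta^{1-r}+\gamma\beta$ equals $2$ at $\beta=1$, and its derivative there is $2-r(2-\gamma)<0$. We can therefore fix $\beta>1$ and $\tau\in(0,1)$ with

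$$(2-\gamma)\beta^{1-r}+\gamma\beta<2\tau. \tag{16}$$

For $\phi\in\Phi_1$ and $r=3$ one may take $\gamma=1.01$, $\beta=1.25$ and $\tau=0.95$. For a large number $\Lambda$ put

$$Z_j=\Lambda^{\beta^j},\qquad Y_j=Z_j^\tau\qquad(j\ge1-r).$$

In this section $o(1)$ denotes a quantity bounded in absolute value by $CZ_j^{-c}$, with $C,c>0$ independent of $j$ and $\Lambda$. It is uniformly small for large $\Lambda$, and it tends to zero as $j\to\infty$.

View a point of $\mathbb R^{2r}$ as $r$ pairs $(y,z)$ indexed modulo $r$, and let

$$\sigma(y,z)=\Big(\frac y2,\;z+\frac{y^2}{32z}\Big).$$

For $j\ge0$ define $p^j\in\mathbb R^{2r}_{++}$ by requiring that

$$\text{pair }l\text{ of }p^j\text{ equals }\sigma^{j-l}(Y_l,Z_l),\qquad j-r<l\le j .$$

From $p^j$ to $p^{j+1}$, pair $j+1$ jumps to $(Y_{j+1},Z_{j+1})$, and every other pair is moved by $\sigma$. Note that $\sigma^s(Y_l,Z_l)=(2^{-s}Y_l,z)$ with $Z_l\le z\le2Z_l$. Also $\|p^j\|\ge Z_j\to\infty$. In this section we write

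$$g^j=\nabla_1d_\phi(p^{j+1},p^j),\qquad\ell_j(x)=\langle g^j,p^{j+1}-x\rangle,\qquad d_j=d_\phi(p^{j+1},p^j).$$

Strict convexity gives

$$\ell_j(x)+d_\phi(x,p^j)\ge d_j\quad\text{for }x\ge0,\ \text{with equality only at }x=p^{j+1}. \tag{17}$$

Let $u=(3,\dots,3)$, and let $B$ be the closed ball of radius $2$ about $u$.

**Lemma 5.1** *If $\Lambda$ is large enough, the following hold for all $j\ge0$.*

(a) *The $y$-component of $g^j$ in pair $j$ is $-\kappa Y_j$, where $\kappa=-\phi'(1/2)\in[\frac12,1]$. All other components are $o(1)Y_j$, and all $z$-components are positive. In particular, $\|g^j\|_1\le2Y_j$.*

(b) *$\ell_j(v)\le-Y_j^2/10$ for all $v\in B\cup\{p^m:m\ge j+2\}$.*

(c) *$\ell_j(p^m)\le2Y_j^2$ for $m\le j$, and $d_j\le2Y_j^2$.*

(d) *$d_\phi(v,p^j)\ge Z_j^2/8$ for all $v\in B$.*

*Proof* The two components $g_y,g_z$ of $g^j$ in the jumping pair are positive. By (15) and (16),

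$$g_yY_{j+1}+g_zZ_{j+1}\le2M(2Z_{j+1-r})^{2-\gamma}Z_{j+1}^\gamma=o(1)Y_j^2. \tag{18}$$

Next consider a pair $(y,z)$ of $p^j$ that is moved to $(y',z')=\sigma(y,z)$. By (3) and $z'\le2z$, its components satisfy

$$g_y=-\kappa y,\qquad\frac{y^2}{64z}\le g_z\le\frac{y^2}{32z},\qquad g_yy'+g_zz'\le-\frac{y^2}4+\frac{y^2}{16}\le-\frac{y^2}8. \tag{19}$$

Part (a) follows from (18) and (19), because $Y_{j-1}=o(1)Y_j$ and $y/z=o(1)$.

(b) Let $m\ge j+2$. Take a pair as in (19), and let $(\eta,\zeta)$ be the same pair of $p^m$. Its contribution to $\ell_j(p^m)$ is

$$g_y(y'-\eta)+g_z(z'-\zeta).$$

We show that this is at most $-y^2/8$.

*Case (1): the pair has not jumped between $p^j$ and $p^m$.* Then $\eta\le y/4$ and $\zeta\ge z'$. The contribution is at most $-\kappa y^2/4\le-y^2/8$.

*Case (2): the pair has jumped.* Write $(y,z)=\sigma^{j-l}(Y_l,Z_l)$. For large $\Lambda$,

$$\zeta/\eta\ge Z_{l+r}^{1-\tau}\ge64\cdot2^rZ_l^{1-\tau}\ge64z/y .$$

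Hence $g_y\eta+g_z\zeta\ge0$, and the last inequality in (19) gives the claim.

Pair $j$ has $y=Y_j$, and the jumping pair contributes at most (18). Therefore $\ell_j(p^m)\le(-\frac18+o(1))Y_j^2$. The same bound holds for $\ell_j(0)$ by (18) and (19). By (a), it then holds on $B$.

(c) We have $\ell_j(p^m)\le-\langle g^j,p^m\rangle$, because $\ell_j(0)\le0$. Only the $y$-components of $g^j$ can be negative, and the $y$-coordinates of $p^m$ are at most $Y_j$. So (a) gives the first bound. Taking $x=p^j$ in (17) gives the second.

(d) One coordinate of $p^j$ equals $Z_j$, while $v_i\le5\le Z_j/2$. By (3), $\phi(t)\ge\frac12(1-t)^2\ge\frac18$ for $0<t\le\frac12$. □

We now turn $\{p^j\}$ into a proximal sequence. Define

$$\chi(x)=\tfrac1{16}\exp\Big(-\frac1{1-\|x-u\|^2}\Big)\ \text{ if }\|x-u\|<1,\qquad\chi(x)=0\ \text{ otherwise}.$$

Suppose that $F\ge0$ is quasi-convex and vanishes on the unit ball about $u$, and let $\rho>0$. Then $F-\rho\chi$ is quasi-convex with unique minimizer $u$. Indeed, its nonempty level sets at negative levels are balls about $u$, and its other level sets are those of $F$.

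**Proposition 5.2** *Assume (14). There are parameters $\lambda_k\to0$ and two $C^\infty$ functions on $\mathbb R^{2r}$ with Lipschitz gradients, namely*

(a) *a convex function $f_0$ that attains its minimum at a point of $\mathbb R^{2r}_{++}$, and*

(b) *a quasi-convex function $f_1$ with the unique minimizer $u\in\mathbb R^{2r}_{++}$,*

*such that, for each of them, $\{p^k\}$ is the only sequence generated by (2) from $x^0=p^0$. In both cases $\|x^k\|\to\infty$ and $\dim R=r$. In case* (b), *$\lim f_1(x^k)>\min f_1$.*

*Proof* Put $\lambda_j=Z_j^{-2}$ and $\varepsilon_j=\lambda_jY_j^2$. Then $\varepsilon_j=o(1)$ and $\varepsilon_{j+1}=o(1)\varepsilon_j$. Define

$$A_j=\frac{\varepsilon_j}{20}+\lambda_j\ell_j,\qquad F=\max\{0,\sup\nolimits_jA_j\}.$$

By Lemma 5.1, $\|\nabla A_j\|\le2\varepsilon_j/Y_j$ and $F=0$ on $B$. So $F$ is finite, convex and Lipschitz. For large $\Lambda$, the same lemma shows that on the unit ball about $p^{j+1}$,

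$$A_i<0\ \ (i<j),\qquad A_j\ge\varepsilon_j/40,\qquad A_i\le3\varepsilon_i<\varepsilon_j/40\ \ (i>j).$$

Hence $F=A_j$ on that ball.

Let $f_0$ be the convolution of $F$ with an even $C^\infty$ probability density supported in the unit ball. Then $f_0$ is convex, non-negative and $C^\infty$, and its gradient is Lipschitz. It vanishes on the unit ball about $u$. Moreover $f_0\ge A_j$, with equality at $p^{j+1}$. By (17),

$$f_0(x)+\lambda_jd_\phi(x,p^j)\ge\varepsilon_j/20+\lambda_jd_j\qquad(x\ge0),$$

with equality exactly at $x=p^{j+1}$. Thus (2) generates $\{p^k\}$ for $f_0$.

Put $f_1=f_0-\chi$. Outside $B$ the two functions agree. On $B$, Lemma 5.1(c),(d) gives

$$f_1(x)+\lambda_jd_\phi(x,p^j)\ge\tfrac1{16}>3\varepsilon_j\ge\varepsilon_j/20+\lambda_jd_j .$$

So the subproblems for $f_1$ have the same unique solutions. Also $f_1(p^{j+1})=\varepsilon_j/20\to0>f_1(u)$.

In both cases $U=\{x\ge0:f_0(x)=0\}$. The function $f_0$ is nonincreasing in each $z$-coordinate, so $R$ contains the $r$ corresponding coordinate vectors. Conversely, each $e\in R$ satisfies $e\ge0$ and $\langle g^j,e\rangle\ge0$ for all $j$. Divide by $Y_j$ and let $j\to\infty$ within a residue class modulo $r$. Lemma 5.1(a) shows that every $y$-coordinate of $e$ vanishes. Hence $\dim R=r$. □

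For $\phi\in\Phi_1$ and $r=3$, the function $f_1$ satisfies assumptions (A1) and (A2) of [9]. The convergence assertion and part (b) of [9, Proposition 4.4] therefore fail for every kernel of IPM. The example does not concern RIPM.

The parameters above decrease very fast. If a nonsmooth objective is allowed, they can be prescribed, for instance as $\lambda_k=1/(k+1)$ or $\lambda_k=2^{-k}$.

**Proposition 5.3** *Assume (14). Let $\{\lambda_k\}$ be a positive sequence with $\inf\lambda_k=0$ and $\rho:=\inf\lambda_{k+1}/\lambda_k>0$. Then there are a Lipschitz quasi-convex function $f$ on $\mathbb R^{2r}$ with the unique minimizer $u$, and a starting point, for which (2) generates a unique sequence and $\|x^k\|\to\infty$.*

*Proof* Constants may now depend on $\rho$. Take $\Lambda$ so large that $Z_0^{-2}<\lambda_0$ and $Z_{j+1}^{-2}\le\rho Z_j^{-2}$ for all $j\ge0$. Let $k_j$ be the first index with $\lambda_k\le Z_j^{-2}$. Put $\xi_j=\lambda_{k_j}$ and $\xi_j'=\min_{k<k_j}\lambda_k$. Then

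$$\rho Z_j^{-2}<\xi_j\le Z_j^{-2}<\xi_j',\qquad k_0<k_1<\cdots .$$

Define

$$m_j=\inf_{x\ge0}\{\xi_j\ell_j(x)+\xi_j'd_\phi(x,p^j)\}.$$

We claim that $m_j>\xi_jd_j$. Where $d_\phi(x,p^j)\ge d_j/2$, (17) gives the lower bound $\xi_jd_j+(\xi_j'-\xi_j)d_j/2$. The set where $d_\phi(x,p^j)\le d_j/2$ is compact and excludes $p^{j+1}$. On it, the lower semicontinuous left side of (17) has a minimum greater than $d_j$. This proves the claim. Taking $x=p^j$ also gives $m_j\le\xi_j\ell_j(p^j)\le2\xi_jY_j^2$.

Choose $\delta_j\in(\xi_jd_j,m_j)$ and put $c_j=\sum_{i\ge j}\delta_i$. For large $\Lambda$ we have $c_0<\rho/16$ and $c_{j+1}\le\xi_jY_j^2/10$. Let

$$F_j=\min\{c_j,\;c_{j+1}+\xi_j\ell_j\},\qquad F=\max\{0,\sup\nolimits_jF_j\},\qquad f=F-\rho\chi .$$

Each $F_j$ is a nondecreasing function of an affine function, so $F$ is quasi-convex. It is Lipschitz by Lemma 5.1(a). By Lemma 5.1(b), $F_j\le0$ on $B$ and at $p^m$ for $m\ge j+2$. Moreover $F_j\le c_j$, $F_j(p^j)=c_j$ and $F_j(p^{j+1})=c_{j+1}$. Hence $F=0$ on $B$, the function $f$ is quasi-convex with unique minimizer $u$, and $f(p^j)=c_j$ for all $j$.

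Suppose that $x^k=p^j$ with $k\le k_j$. The objective of subproblem (2) equals $c_j$ at $p^j$. On $B$ it is at least $\rho/8-\rho/16>c_j$, by Lemma 5.1(d). Outside $B$ it is at least

$$\min\{c_j+\lambda_kd_\phi(x,p^j),\;c_{j+1}+\xi_j\ell_j(x)+\lambda_kd_\phi(x,p^j)\}.$$

If $k<k_j$, the second expression is at least $c_{j+1}+m_j>c_j$. The unique solution is then $x^{k+1}=p^j$. If $k=k_j$, (17) shows that the unique solution is $p^{j+1}$, with value $c_{j+1}+\xi_jd_j<c_j$. Starting from $p^0$, the sequence therefore passes through all the points $p^j$ in order. □

Combining the last three propositions gives exact criteria. For $1\le\gamma\le2$ let

$$\phi_\gamma(t)=\gamma^{-2}(t^\gamma-1-\gamma\ln t).$$

These kernels belong to $\Phi_2$, since $t-1\le(t^\gamma-1)/\gamma\le t^2-t$. They join the IPM kernel $t-1-\ln t$ at $\gamma=1$ to a logarithmic-quadratic kernel at $\gamma=2$.

**Corollary 5.4** *For problems satisfying* (A), *in arbitrary dimension, the following hold.*

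(a) *Let $\phi=\phi_\gamma$ and let $r\ge2$ be an integer. All proximal sequences with $\dim R\le r$ converge if and only if $r(2-\gamma)\le2$.*

(b) *Let $\phi\in\Phi_2$, and suppose that $\gamma=\lim_{t\to\infty}\ln\phi(t)/\ln t$ exists. All proximal sequences converge if and only if $\gamma=2$.*

(c) *Let $\phi\in\Phi_1$, and fix parameters with $\inf\lambda_{k+1}/\lambda_k>0$. All proximal sequences with these parameters converge if and only if $\inf\lambda_k>0$.*

*Each equivalence remains true if only problems with a unique solution are admitted.*

*Proof* Sufficiency is Proposition 4.3, applied in (b) with $r=\max\{n,2\}$. Necessity in (a) is Proposition 5.2. In (b), if $\gamma<2$, then (14) holds with a slightly larger exponent and a large $r$, so Proposition 5.2 applies again. Necessity in (c) is Proposition 5.3 with $r=3$. □

## 6 Conclusions

The existence of a solution does not keep the iterates of IPM bounded, even for smooth convex problems. For quasi-convex problems, uniqueness of the solution does not help either. The failure occurs with vanishing parameters, the regime proposed in [9] for reaching a global solution. For kernels in $\Phi_2$, the growth exponent needed to prevent it is exactly $2-2/r$ when the limiting level set has $r\ge3$ independent recession directions. Any positive quadratic term in the kernel, or any positive lower bound on the parameters, restores convergence.

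Two finer questions are not settled here. The least dimension in which IPM can escape is five or six, and we have not decided which. Our results also do not cover kernels that fall below $t^{2-2/r}$ by less than a power, such as those growing like $t^{2-2/r}/\ln t$, when $\dim R=r$.
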